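\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\disp}{\le_{\mathrm{disp}}}
\newcommand{\law}{\overset{d}{=}}

\begin{document}

\title{Downside risk in the robust exploratory mean-variance problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study downside risk in the entropy-regularized mean-variance problem with known volatility and an uncertain risk premium in a closed convex set not containing zero. First, we solve the min-max problem, up to an error $O(T\ln T)$ in the horizon $T$, under any monotone constraint on the law of the terminal shortfall that satisfies a slack condition. The constraint acts through a single price and removes at most half of the leading $T^2$ term of the value; a wealth floor removes exactly half. Second, we give the law of the terminal wealth at the unconstrained saddle point in closed form. It tends to a Student law with two degrees of freedom. Third, for a constant true premium and any horizon, halving the premium used in the Gaussian strategy reduces the exploration part of the terminal wealth in convex order if and only if the premium was not underestimated. If the premium was correct, the factors with this effect are exactly those in $[\frac12,1]$, and at long horizons each factor in $(\frac12,1)$ gives second-order stochastic dominance for the whole terminal wealth.
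\end{abstract}

\noindent\textbf{Keywords:} model uncertainty, exploratory mean-variance analysis, downside risk, stochastic dominance, exponential functionals of Brownian motion

\section{Introduction}

This paper is about the losses to which an exploratory mean-variance investor is exposed, and about how far robustness can reduce them. In the exploratory framework of \cite{WZZ,WZ,Wang}, the investor draws her portfolio from a distribution and is rewarded for its entropy. With a known risk premium, the optimal distribution is Gaussian and its variance grows exponentially with the time to maturity. Mou, Zhang and Zhou \cite{MZZ} let the premium vary in a convex set. They find that the element $\varrho^*$ of least norm is the worst case, as it is without exploration \cite{JZ,PWZ}.

Two observations in \cite{MZZ} point beyond this saddle point. The first is that the terminal variance is minimized by using a fraction $k^*\in(\frac12,1)$ of the true premium, from which the authors argue that shrinking an estimate helps more often than it hurts. The second, drawn from backtests, is that shrinking protects against downside risk. A variance formula cannot decide the second point. Nor does it say whether large losses are a defect of the Gaussian strategy or a necessary price of exploration.

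Later work on the exploratory problem treats learning algorithms and regret \cite{HJZ}, Bayesian drifts \cite{Au,CYZ}, no-shorting constraints \cite{LWZ} and other regularizers \cite{GHW}. The criterion in these papers is again built on the mean and the variance. Wealth floors and downside measures have been studied without exploration, for instance in \cite{BJPZ,JYZ}. To our knowledge, the amount of exploration compatible with a given loss tail has not been determined, even for a known drift.

Our first result determines it to leading order, over all square-integrable strategies and against all bounded adapted premia in the uncertainty set. Let $d$ be the number of assets, $c$ the exploration intensity and $\Upsilon=|\varrho^*|^2>0$. Impose any monotone constraint on the law of the shortfall below the target. Let $\Pi$ be the largest market price of an acceptable shortfall with second moment at most $T$, and suppose that $\Pi$ exceeds the required gain by a fixed margin. Theorem \ref{thm:main} shows that the robust value is
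\[
-\frac{cd\,\Upsilon T^2}{4}+\frac{cd}{2\Upsilon}\Big(\frac{\Upsilon T}{2}-\ln\Pi\Big)^2+O(T\ln T),
\]
uniformly in the constraint. The first term is the leading term of the unconstrained value. Fixed limits on value-at-risk or expected shortfall leave it intact. A bound on the lower partial moment of order $p\ge2$ leaves the fraction $1-\frac12(\frac{p-2}{p-1})^2$, and a floor below the initial wealth leaves one half. In particular, under $\varrho^*$, every strategy that attains the unconstrained leading term has exponentially large lower partial moments of all orders $p>2$.

We then turn to the Gaussian strategies of \cite{MZZ}. Suppose the investor uses $\varrho\neq0$ while the true premium is a constant $\hat\varrho$, and put $\nu=2\varrho'\hat\varrho/|\varrho|^2$. If $\nu>0$, her terminal wealth tends to a Student law with $\nu$ degrees of freedom, so a correct model gives $\nu=2$ and shrinking thins the tail. At every finite horizon, we compare the parts of the terminal wealth that are due to exploration. Theorem \ref{thm:half} shows that halving $\varrho$ improves this part for every risk-averse investor if and only if $\nu\le2$, and that for $\nu=2$ the improving factors are exactly those in $[\frac12,1]$. An estimate with symmetric error has $\nu\le2$ with probability at least one half. Theorem \ref{thm:wealth} extends the comparison to the whole terminal wealth for $0<\nu\le2$, interior factors and long horizons.

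Several ingredients are classical. Pricing a distribution by rearrangement is due to Dybvig \cite{Dybvig}, and the weakness of value-at-risk and expected shortfall limits in complete markets is the theme of \cite{AB}. The limit law comes from Dufresne's identity \cite{Dufresne}. The change of variables behind the closed form is that of Bougerol's identity \cite{ADY}, and it leads to a diffusion studied by Wong \cite{Wong}. The factor $\frac12$ comes from a formula of Yor \cite{Yor}, combined with a single-crossing property of exponential functionals which we prove. That property strengthens the convex order monotonicity of these functionals known from \cite{CEX,HPRY}.

Section \ref{sec:model} sets up the model. The constrained min-max problem is solved in Section \ref{sec:solution}. Section \ref{sec:effect} analyzes the tails of robust and misspecified Gaussian strategies, and Section \ref{sec:conclusion} concludes. The ordering lemma used in Section \ref{sec:effect} is proved in Appendix \ref{app}.

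\section{Portfolio models}\label{sec:model}

Let $(\Omega,\mathcal F,\Q)$ carry a $d$-dimensional Brownian motion $Y$ and an independent one-dimensional Brownian motion $B$, with augmented filtration $\{\mathcal F_t\}$. A prime denotes transposition. Discounted prices follow $dS_t=\operatorname{diag}(S_t)\sigma\,dY_t$, where $\sigma$ is known, constant and invertible. We take $\sigma=I_d$. This is a linear change of the portfolio, and it alters the entropy only by a constant multiple of $T$.

A \emph{scenario} is a bounded progressively measurable process $\hat\varrho$ with values in $\R^d$. Girsanov's theorem gives a measure $\PP^{\hat\varrho}$ under which
\[
W_t:=Y_t-\int_0^t\hat\varrho_s\,ds
\]
and $B$ are independent Brownian motions. A \emph{strategy} is a progressively measurable process $\pi_t$ of probability densities on $\R^d$. Write $u_t=\int v\,\pi_t(v)\,dv$ and $s_t^2=\int|v-u_t|^2\pi_t(v)\,dv$. The wealth process is
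\begin{equation}\label{wealth}
dX_t=u_t'\,dY_t+s_t\,dB_t,\qquad X_0=x_0 .
\end{equation}
It has the same drift and quadratic variation as in \cite{WZ,MZZ}. The noise of exploration is kept apart from that of the market, as in \cite{DDJ}; see \cite{JOZ} for the relation with discretely sampled actions. The cost of a strategy is
\[
M(\hat\varrho,\pi):=\Var^{\hat\varrho}[X_T]-c\,\mathcal H(\hat\varrho,\pi),\qquad
\mathcal H(\hat\varrho,\pi):=-\E^{\hat\varrho}\int_0^T\!\!\int_{\R^d}\pi_t(v)\ln\pi_t(v)\,dv\,dt .
\]
Recall that
\begin{equation}\label{maxent}
-\int_{\R^d}\pi_t(v)\ln\pi_t(v)\,dv\le d\ln s_t+\frac d2\ln\frac{2\pi e}{d},
\end{equation}
with equality for a Gaussian density with covariance $s_t^2I_d/d$.

\begin{hypothesis}\hspace{1em}
\begin{itemize}
\item The exploration intensity $c$ is positive, and the target $l$ exceeds $x_0$.
\item $\Xi\subset\R^d\setminus\{0\}$ is nonempty, closed and convex. A scenario is admissible if it takes values in $\Xi$.
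\item Strategies satisfy $\E^{\hat\varrho}\int_0^T(|u_t|^2+s_t^2)\,dt<\infty$ in every admissible scenario.
\end{itemize}
\end{hypothesis}

Let $\varrho^*$ be the point of $\Xi$ nearest to the origin and let $\Upsilon:=|\varrho^*|^2$. By convexity,
\begin{equation}\label{proj}
\varrho'\varrho^*\ge\Upsilon\qquad\text{for all }\varrho\in\Xi .
\end{equation}
We write $\PP^*$ and $\E^*$ for the constant scenario $\varrho^*$. Throughout, $G$ is a standard normal variable, with distribution function $\Phi$ and density $\varphi$.

For $\varrho\in\R^d$ and a multiplier $\omega$, the Gaussian strategy of \cite{Wang,MZZ} is
\begin{equation}\label{gauss}
\pi_t^\varrho=\mathcal N\Big(-\varrho\,(X_t-\omega),\ \frac c2\,e^{|\varrho|^2(T-t)}I_d\Big).
\end{equation}
The saddle point in \cite{MZZ} is $(\varrho^*,\pi^{\varrho^*})$, with $\omega$ chosen so that $\E^*X_T=l$. Its cost is
\[
\frac{(l-x_0)^2}{e^{\Upsilon T}-1}-\frac{cd\,\Upsilon T^2}{4}-\frac{cdT}{2}\ln(\pi c).
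\]

A \emph{downside constraint} is a set $\D$ of laws on $[0,\infty)$ which is monotone: together with a law, it contains all stochastically smaller laws on $[0,\infty)$. A strategy is \emph{feasible} if, in every admissible scenario,
\begin{equation}\label{feasible}
\E^{\hat\varrho}X_T\ge l\qquad\text{and}\qquad \text{the law of }(l-X_T)^+\text{ under }\PP^{\hat\varrho}\text{ belongs to }\D .
\end{equation}
The constrained robust problem is
\begin{equation}\label{problem}
V^{\D}:=\inf_{\pi\text{ feasible}}\ \sup_{\hat\varrho\text{ admissible}}M(\hat\varrho,\pi).
\end{equation}

\begin{remark}
The set $\D$ need not be convex and may depend on $T$. Limits on value-at-risk, expected shortfall or partial moments, wealth floors, and any combination of these are downside constraints.
\end{remark}

\section{Optimal solution under a downside constraint}\label{sec:solution}

The constraint will enter the solution only through the number
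\begin{equation}\label{Pi}
\Pi:=\sup_f\ \E f\big(G+\sqrt{\Upsilon T}\big),
\end{equation}
where $f$ ranges over the nondecreasing functions $\R\to[0,\infty)$ such that the law of $f(G)$ belongs to $\D$ and $\E f(G)^2\le T$. To interpret it, put
\[
G^*:=\frac{\Upsilon T-{\varrho^*}'Y_T}{\sqrt{\Upsilon T}} .
\]
This variable is standard normal under $\PP^*$, and $d\Q/d\PP^*=\exp\{\sqrt{\Upsilon T}\,G^*-\Upsilon T/2\}$. By the Hardy--Littlewood rearrangement inequality, among claims with a given law under $\PP^*$, a nondecreasing function of $G^*$ has the highest price. Hence
\begin{equation}\label{price}
\E^\Q L\le\Pi\quad\text{whenever $L\ge0$, $\E^*L^2\le T$ and the law of $L$ under $\PP^*$ belongs to $\D$.}
\end{equation}
The Cauchy--Schwarz inequality gives $\Pi\le\sqrt T e^{\Upsilon T/2}$.

Fix $\eta>0$ and assume the slack condition
\begin{equation}\label{slack}
\Pi\ge l-x_0+\eta .
\end{equation}
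It holds for large $T$ if, for example, the constraint accepts the sure terminal wealth $x_0-\eta$. In the rest of this section $T\ge2$, and the constants $C$ and $T_0$ depend only on $c,d,\Upsilon,l-x_0$ and $\eta$. Define
\[
\Lambda:=-\frac{cd\,\Upsilon T^2}{4}+\frac{cd}{2\Upsilon}\Big(\frac{\Upsilon T}2-\ln\Pi\Big)^2,\qquad
g(t):=\min\Big\{\frac{\Upsilon(T-t)}2,\ \ln\Pi+\frac{\Upsilon t}2\Big\}.
\]
With $\Delta=\Upsilon T/2-\ln\Pi$ we have $g(t)=\Upsilon(T-t)/2-(\Delta-\Upsilon t)^+$, and therefore
\[
\int_0^Tg(t)\,dt=\frac{\Upsilon T^2}4-\frac{(\Delta^+)^2-((\Delta-\Upsilon T)^+)^2}{2\Upsilon}.
\]
Since $-\frac12\ln T\le\Delta\le\Upsilon T/2-\ln\eta$, it follows that
\begin{equation}\label{Lambda}
\Big|\Lambda+cd\int_0^Tg(t)\,dt\Big|\le C(\ln T)^2 .
\end{equation}

We will see that $e^{g(t)}$ is the optimal scale of exploration at time $t$. The first term in $g$ measures the largest deviation that can still be removed by maturity. The second measures the largest reserve that can have been built up to absorb losses. We use the grid $t_j=jh$, where $n=\lceil T\rceil$ and $h=T/n\in[\frac12,1]$. As $g$ is $\frac\Upsilon2$-Lipschitz,
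\begin{equation}\label{riemann}
\Big|h\sum_{j=0}^{n-1}g(t_j)-\int_0^Tg(t)\,dt\Big|\le CT .
\end{equation}

\subsection{Lower bound with a fixed drift}

\begin{proposition}\label{prop:lower}
Assume \eqref{slack}. If a strategy $\pi$ satisfies \eqref{feasible} in the single scenario $\varrho^*$, then
\[
M(\varrho^*,\pi)\ge\Lambda-CT\ln T .
\]
\end{proposition}

\begin{proof}
\textit{Step 1}. Let $K:=\max\{1,\Var^*[X_T]^{1/2}\}$, and let $\Q_j$ be the measure of the scenario $\varrho^*\mathbf 1_{[0,t_j]}$, so that $\Q_0=\Q$. The density $d\Q_j/d\PP^*$ has norm $e^{\Upsilon(T-t_j)/2}$ in $L^2(\PP^*)$, and $\sup_t|X_t|\in L^2(\PP^*)$. Thus $X$ is a true $\Q_j$-martingale on $[t_j,T]$, and
\begin{equation}\label{first}
\E^{\Q_j}|X_T-\E^*X_T|\le Ke^{\Upsilon(T-t_j)/2}.
\end{equation}
Since $\E^*X_T\ge l$, we have $(l-X_T)^+\le|X_T-\E^*X_T|$. By the monotonicity of $\D$, the claim $(l-X_T)^+/K$ satisfies the conditions in \eqref{price}. Hence
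\begin{equation}\label{second}
\E^{\Q_0}|X_T-l|=x_0-l+2\,\E^\Q(l-X_T)^+\le2K\Pi .
\end{equation}

\textit{Step 2}. We use the weak-type inequality for the square function \cite{Burkholder}. If $Z$ is a continuous martingale on $[t_i,T]$ and $y>0$, then
\[
\PP\big(\langle Z\rangle_T-\langle Z\rangle_{t_i}>y^2\big)\le\frac{2\,\E|Z_T|}y .
\]
Indeed, $|Z|$ reaches $[y,\infty)$ with probability at most $\E|Z_T|/y$, and the quadratic variation accumulated before that time has mean at most $y\,\E|Z_T|$.

Put $\Sigma_j^2:=\int_{t_j}^{t_{j+1}}s_t^2\,dt$. For $i\le j$ we have $\Sigma_j^2\le\langle X\rangle_T-\langle X\rangle_{t_i}$. Apply the inequality to $Z=X-x$ under $\Q_i$, where $x$ is any constant. Integration in $y$ gives, for $0<r<1$,
\[
\E^{\Q_i}\Sigma_j^r\le\frac{(2\,\E^{\Q_i}|X_T-x|)^r}{1-r}.
\]
The relative entropy of $\PP^*$ with respect to $\Q_i$ on $\mathcal F_{t_{j+1}}$ is $\Upsilon(t_{j+1}-t_i)/2$. Jensen's inequality therefore yields
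\[
r\,\E^*\ln\Sigma_j\le\ln\E^{\Q_i}\Sigma_j^r+\frac{\Upsilon(t_{j+1}-t_i)}2 .
\]
With $r=1-1/T$ we obtain
\[
\E^*\ln\Sigma_j\le\ln\E^{\Q_i}|X_T-x|+\frac{\Upsilon(t_j-t_i)}2+C\ln T .
\]
Take $i=j$ with \eqref{first}, and $i=0$ with \eqref{second}. Together they give
\[
\E^*\ln\Sigma_j\le g(t_j)+\ln K+C\ln T .
\]

\textit{Step 3}. By \eqref{maxent} and the concavity of the logarithm, the entropy accumulated on $[t_j,t_{j+1}]$ is at most $dh\ln\Sigma_j+C$. Summing and using \eqref{riemann}, we find
\[
M(\varrho^*,\pi)\ge K^2-1-cdT\ln K-cd\int_0^Tg(t)\,dt-CT\ln T .
\]
Finally, $K^2-cdT\ln K\ge-CT\ln T$ for all $K\ge1$, and \eqref{Lambda} completes the proof.
\end{proof}

\subsection{Robust solution and approximate saddle point}

\begin{theorem}\label{thm:main}
For every $T\ge T_0$ and every downside constraint $\D$ satisfying \eqref{slack}, there is a feasible strategy $\pi^{\D}$ such that $M(\hat\varrho,\pi^{\D})\le\Lambda+CT\ln T$ in all admissible scenarios. Consequently, the value of \eqref{problem} satisfies
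\[
\bigg|V^{\D}+\frac{cd\,\Upsilon T^2}{4}-\frac{cd}{2\Upsilon}\Big(\frac{\Upsilon T}2-\ln\Pi\Big)^2\bigg|\le CT\ln T ,
\]
and $(\varrho^*,\pi^{\D})$ is a saddle point up to an error $CT\ln T$.
\end{theorem}

\begin{proof}
The investor sells an acceptable loss at almost the highest price. She divides the proceeds among positive accounts, each of which pays for the exploration during one period. Fix an admissible scenario, and let $\E$ and $\|\cdot\|_2$ refer to it. The construction will not depend on this scenario. By \eqref{proj},
\begin{equation}\label{drift}
{\varrho^*}'Y_t\ge\Upsilon t+{\varrho^*}'W_t .
\end{equation}

\textit{Step 1: the strategy}. Choose $f$ as in \eqref{Pi} with $\E f(G+\sqrt{\Upsilon T})>\Pi-\eta/2$. We may assume that $f$ is bounded and Lipschitz, after replacing it by the smaller function $x\mapsto i\int_{x-1/i}^x\min\{f,i\}$ with $i$ large. Then $L_t:=\E^\Q[f(G^*)\mid\mathcal F_t]$ is the value of a bounded position in $Y$. Put $z:=L_0-(l-x_0)$. By \eqref{slack}, $z\ge\eta/2$. Since $\Pi\le z+l-x_0+\eta/2$, we also have
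\begin{equation}\label{capital}
\Pi/C\le z\le\Pi\le\sqrt Te^{\Upsilon T/2}.
\end{equation}

Define caps $K_j:=e^{\Upsilon(T-t_j)/2}/n$ for $j<n$, and $K_n:=2\sqrt T$. For $j=0,\dots,n$, let the account $Z^j$ start from $\min\{z/(n+1),K_j\}$ and evolve as follows.
\begin{itemize}
\item On $[0,t_j]$, it follows $dZ^j=Z^j{\varrho^*}'dY$ until it reaches $K_j$, and is then constant.
\item On $[t_j,t_{j+1}]$, it follows $dZ^j=Z^j\,dB$.
\item On $[t_{j+1},T]$, it follows $dZ^j=-Z^j{\varrho^*}'dY$.
\end{itemize}
For $j=n$ only the first phase occurs. The remainder $z-\sum_jZ_0^j\in[0,z]$ goes into an account $\bar Z$ with $d\bar Z=-\bar Z{\varrho^*}'dY$. Set
\[
X_t:=l-L_t+\bar Z_t+\sum_{j=0}^nZ_t^j .
\]
Then $X_0=x_0$, and $X$ has the form \eqref{wealth} with $s_t=Z_t^j>0$ on $[t_j,t_{j+1})$. Let $\pi_t^{\D}$ be Gaussian with the corresponding mean $u_t$ and covariance $s_t^2I_d/d$. The accounts solve linear equations with bounded coefficients, so this strategy is square integrable.

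\textit{Step 2: feasibility}. By \eqref{drift}, $G^*$ is at most the standard normal variable $-{\varrho^*}'W_T/\sqrt{\Upsilon T}$. Thus $L_T$ is stochastically smaller than $f(G)$, and $\|L_T\|_2\le\sqrt T$. All accounts are nonnegative, so $(l-X_T)^+\le L_T$ and the downside constraint holds.

Either $Z^j$ reaches its cap by time $t_j$, or it remains invested until then. Hence \eqref{drift} gives
\begin{equation}\label{growth}
\ln Z_{t_j}^j\ge\min\Big\{\ln K_j,\ \ln\frac z{n+1}+\frac{\Upsilon t_j}2+{\varrho^*}'W_{t_j}\Big\}.
\end{equation}
For $T\ge T_0$, this shows that $Z_T^n=2\sqrt T$ on the event $\{{\varrho^*}'W_T\ge0\}$. Therefore $\E Z_T^n\ge\sqrt T\ge\E L_T$, and $\E X_T\ge l$.

\textit{Step 3: variance}. While an account follows $dZ=-Z{\varrho^*}'dY$, It\^o's formula and \eqref{proj} give
\[
\frac d{dt}\E Z_t^2=\E\big[(\Upsilon-2\hat\varrho_t'\varrho^*)Z_t^2\big]\le-\Upsilon\,\E Z_t^2 .
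\]
For $j<n$ it follows that $\|Z_T^j\|_2\le K_je^{h/2}e^{-\Upsilon(T-t_{j+1})/2}\le C/n$. By \eqref{capital}, $\|\bar Z_T\|_2\le\sqrt T$. Also $Z_T^n\le2\sqrt T$. Thus $\Var[X_T]\le\|X_T-l\|_2^2\le CT$.

\textit{Step 4: entropy}. Let $a_j=\Upsilon(T-t_j)/2$ and $b_j=\ln\Pi+\Upsilon t_j/2$, so that $g(t_j)=\min\{a_j,b_j\}$. The variable $\zeta_j={\varrho^*}'W_{t_j}$ is centered, with variance at most $\Upsilon T$. Hence
\begin{align*}
\E\min\{a_j,b_j+\zeta_j\}&\ge\frac12\Big(a_j+b_j-\sqrt{(a_j-b_j)^2+\Upsilon T}\Big)\\
&\ge g(t_j)-\frac{\Upsilon T}{2\sqrt{(a_j-b_j)^2+\Upsilon T}} .
\end{align*}
The numbers $a_j-b_j$ form an arithmetic progression with spacing $\Upsilon h\ge\Upsilon/2$. The last fractions therefore sum over $j<n$ to at most $CT\ln T$. For $t\in[t_j,t_{j+1})$, \eqref{capital} and \eqref{growth} give
\[
\E\ln s_t\ge\E\ln Z_{t_j}^j-\tfrac12\ge\E\min\{a_j,b_j+\zeta_j\}-C\ln T .
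\]
Equality holds in \eqref{maxent}, so $\mathcal H(\hat\varrho,\pi^{\D})\ge d\int_0^Tg(t)\,dt-CT\ln T$ by \eqref{riemann}. With Step 3 and \eqref{Lambda}, this proves the upper bound. The other assertions follow from Proposition \ref{prop:lower}.
\end{proof}

\begin{corollary}\label{cor:examples}
As $T\to\infty$, we have $V^{\D}=-\theta\,cd\,\Upsilon T^2/4+O(T\ln T)$ for the following fixed constraints.
\begin{itemize}
\item[(a)] For a positive limit on the value-at-risk or expected shortfall of $(l-X_T)^+$ at a confidence level in $(0,1)$, we have $\theta=1$.
\item[(b)] For $\|(l-X_T)^+\|_p\le\varepsilon$, with $\varepsilon>0$ and $2\le p<\infty$, we have $\theta=1-\frac12\big(\frac{p-2}{p-1}\big)^2$.
\item[(c)] For a floor $X_T\ge\underline x$ with $\underline x<x_0$, we have $\theta=\frac12$.
\end{itemize}
Every constraint satisfying \eqref{slack} has $V^{\D}\le-cd\,\Upsilon T^2/8+CT\ln T$ for $T\ge T_0$.

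Moreover, consider any strategies, one for each $T$, with $\E^*X_T\ge l$ and $M(\varrho^*,\pi)\le-cd\,\Upsilon T^2/4+o(T^2)$. Then for every $2<p<\infty$,
\[
\liminf_{T\to\infty}\frac1T\ln\|(l-X_T)^+\|_{L^p(\PP^*)}\ge\frac{(p-2)\Upsilon}{2(p-1)} .
\]
\end{corollary}

\begin{proof}
In case (b), the condition $\E f(G)^2\le T$ is automatic for large $T$. H\"older's inequality, with equality for an exponential $f$, gives $\Pi=\varepsilon\exp\{\frac{\Upsilon T}{2(p-1)}\}$. In case (a), $\D$ contains a constraint of type (b) with $p=2$, so $\ln\Pi=\Upsilon T/2+O(\ln T)$. In case (c), $\Pi=l-\underline x$ for large $T$. Now apply Theorem \ref{thm:main}. The general bound follows from $\eta\le\Pi\le\sqrt Te^{\Upsilon T/2}$.

For the last assertion, we may assume that the norm is finite. Let $\varepsilon_T$ be the maximum of this norm and $l-x_0+1$, and let $\D$ be the constraint (b) with $\varepsilon=\varepsilon_T$. For large $T$,
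\[
l-x_0+1\le\Pi\le\varepsilon_T\exp\Big\{\frac{\Upsilon T}{2(p-1)}\Big\}.
\]
Proposition \ref{prop:lower} forces $\ln\Pi\ge\Upsilon T/2-o(T)$, which gives the claim.
\end{proof}

\section{Effect of robust strategies on the downside risk}\label{sec:effect}

We now study the Gaussian strategies \eqref{gauss}. For them, the robust adjustment replaces an estimate $\varrho$ by a shorter vector. When $\Xi$ is a ball centered at $\varrho$, that vector is $k\varrho$ with $0<k<1$. In this section the true premium is not required to lie in $\Xi$ unless we say so.

\subsection{The law of the terminal wealth}

Fix $\varrho\ne0$, and put $m:=|\varrho|$ and $\kappa:=cd/2$. Under $\pi^\varrho$, the process $\xi_t:=(X_t-\omega)e^{-m^2(T-t)/2}$ satisfies
\[
d\xi_t=\tfrac12m^2\xi_t\,dt-\xi_t\,\varrho'dY_t+\sqrt\kappa\,dB_t .
\]
It\^o's formula gives $d(e^{\varrho'Y_t}\xi_t)=\sqrt\kappa\,e^{\varrho'Y_t}dB_t$. The terminal wealth is therefore
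\begin{equation}\label{split}
X_T^\varrho=\omega+(x_0-\omega)e^{-\varrho'Y_T-m^2T/2}+N_T^\varrho,\qquad
N_T^\varrho:=\sqrt\kappa\,e^{-\varrho'Y_T}\int_0^Te^{\varrho'Y_t}\,dB_t .
\end{equation}
The first two terms are the wealth of an investor who does not explore. We call $N_T^\varrho$ the \emph{exploration part}, and use the same formula when $\varrho=0$. A second application of It\^o's formula shows that $U_t:=\arsinh(m\xi_t/\sqrt\kappa)$ satisfies
\begin{equation}\label{tanh}
dU_t=-\varrho'\hat\varrho_t\tanh U_t\,dt+m\,d\bar W_t ,
\end{equation}
where $\bar W$ is a one-dimensional Brownian motion under $\PP^{\hat\varrho}$.

For a constant scenario, define
\[
\hat m:=\frac{\varrho'\hat\varrho}{m},\qquad \nu=\nu(\varrho):=\frac{2\hat m}m,\qquad
A_T(y):=\int_0^Te^{-2y(\beta_t+\hat mt)}\,dt ,
\]
where $\beta$ is a Brownian motion independent of $G$. Here $m$ is the Sharpe ratio that the investor attributes to her portfolio, and $\hat m$ is its true Sharpe ratio. We say that the premium is \emph{underestimated} if $m<\hat m$, that is, if $\nu>2$. Given $Y$, the variable $N_T^\varrho$ is centered Gaussian with variance $\kappa\int_0^Te^{-2\varrho'(Y_T-Y_t)}dt$. Reversing time, we obtain
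\begin{equation}\label{mixture}
N_T^{k\varrho}\law\sqrt{\kappa A_T(km)}\;G,\qquad k\in\R .
\end{equation}

\begin{proposition}\label{prop:law}
\textup{(a)} Let the investor use $\pi^{\varrho^*}$. Put $\tau=\Upsilon T$, $w(y)=\arsinh(y\sqrt{\Upsilon/\kappa})$ and $w_0=w\big((x_0-\omega)e^{-\tau/2}\big)$. Then $\PP^*(X_T\le\omega+y)=F(\tau,w_0,w(y))$ for all $y\in\R$, where
\[
F(\tau,x,w):=\frac1{2\cosh w}\bigg[e^{w}\,\Phi\Big(\frac{w-x+\tau}{\sqrt\tau}\Big)+e^{-w}\,\Phi\Big(\frac{w-x-\tau}{\sqrt\tau}\Big)\bigg].
\]
In every admissible scenario and for every $y>0$,
\[
\PP^{\hat\varrho}(|X_T-\omega|>y)\le\PP^*(|X_T-\omega|>y).
\]
\textup{(b)} Let $\hat\varrho$ be constant, and let $T\to\infty$ with $\omega$ bounded. If $\nu>0$, then $X_T^\varrho-\omega$ converges in law to $\sqrt{\kappa/(2\varrho'\hat\varrho)}$ times a Student variable with $\nu$ degrees of freedom. If $\nu\le0$, then $|X_T^\varrho|\to\infty$ in probability.
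\end{proposition}

\begin{proof}
(a) Let $q=e^{-\tau/2}\varphi\big((w-x)/\sqrt\tau\big)/(\sqrt\tau\cosh w)$. Differentiation gives
\begin{gather*}
F_x=-q\cosh x,\qquad F_{xx}=-q\Big(\sinh x+\frac{w-x}\tau\cosh x\Big),\\
F_\tau=\frac q2\Big(\sinh x-\frac{w-x}\tau\cosh x\Big).
\end{gather*}
Thus $F_\tau=\frac12F_{xx}-\tanh x\,F_x$. By \eqref{tanh}, $F(\Upsilon(T-t),U_t,w)$ is a bounded $\PP^*$-martingale on $[0,T)$. Letting $t\uparrow T$, we get $\PP^*(U_T<w)\le F(\tau,w_0,w)\le\PP^*(U_T\le w)$. Since $F$ is continuous in $w$, the formula follows.

For $w>0$, let $\Psi(\tau,x)=F(\tau,x,w)-F(\tau,x,-w)$. The expression for $F_x$ shows that $x\Psi_x\le0$. In an admissible scenario, the drift of $\Psi(\Upsilon(T-t),U_t)$ is
\[
-(\hat\varrho_t'\varrho^*-\Upsilon)\tanh U_t\;\Psi_x ,
\]
which is nonnegative by \eqref{proj}. Hence $\PP^{\hat\varrho}(|U_T|\le w)\ge\Psi(\tau,w_0)=\PP^*(|U_T|\le w)$.

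(b) Dufresne's identity \cite{Dufresne} states that, for $\gamma>0$, the integral $\int_0^\infty e^{2(\beta_t-\gamma t)}dt$ has the law of $1/\chi^2_{2\gamma}$. If $\nu>0$, Brownian scaling gives $A_\infty(m)\law1/(m^2\chi_\nu^2)$. The second term in \eqref{split} tends to zero in probability, so the claim follows from \eqref{mixture}. If $\nu\le0$, then $A_T(m)\uparrow\infty$ almost surely. Given $Y$, the terminal wealth is Gaussian with a variance that tends to infinity in probability, which proves the last claim.
\end{proof}

At the saddle point $\nu=2$, so the limit law has infinite variance. Replacing a correct premium by the fraction $k$ of it raises the number of degrees of freedom to $2/k$.

\subsection{Misspecification and robustness for the exploration part}

From now on the true premium $\hat\varrho$ is constant. For integrable variables, we write $\tilde Z\cx Z$ if $\E\phi(\tilde Z)\le\E\phi(Z)$ for all convex $\phi$; it is enough to test Lipschitz $\phi$. Equivalently, the means agree and $\tilde Z$ dominates $Z$ in the sense of second-order stochastic dominance. We denote the quantile function of $Z$ by $q_Z$.

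\begin{proposition}\label{prop:cross}
Suppose that $0<|\tilde\varrho|\le|\varrho|$ and $\nu(\tilde\varrho)\ge\nu(\varrho)$. Let $N=N_T^\varrho$ and $\tilde N=N_T^{\tilde\varrho}$, possibly with different exploration intensities. Then, for every $T>0$, the ratio $q_{|N|}/q_{|\tilde N|}$ is nondecreasing on $(0,1)$, and
\begin{equation}\label{lorenz}
\tilde N\cx\frac{\E|\tilde N|}{\E|N|}\,N .
\end{equation}
In particular, $\tilde N\cx N$ if and only if $\E|\tilde N|\le\E|N|$.
\end{proposition}

\begin{proof}
Let $I(\tau,\gamma):=\int_0^\tau e^{2(\beta_t-\gamma t)}dt$. By \eqref{mixture} and Brownian scaling, $|N|$ has the law of a constant multiple of $|G|\,I(|\varrho|^2T,\nu(\varrho)/2)^{1/2}$, and similarly for $\tilde N$. The ratio of the quantiles is therefore nondecreasing by Lemma \ref{lem:disp} in Appendix \ref{app}.

It follows that $q_{|N|}/\E|N|-q_{|\tilde N|}/\E|\tilde N|$ is first nonpositive and then nonnegative. Its integral over $(0,1)$ is zero, so its integral over every interval $(u,1)$ is nonnegative. This means that $|\tilde N|/\E|\tilde N|\cx|N|/\E|N|$. Since $N$ and $\tilde N$ are symmetric, testing with $\phi(x)+\phi(-x)$ gives \eqref{lorenz}. The last assertion holds because $aN\cx N$ for $0\le a\le1$, and because $|\cdot|$ is convex.
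\end{proof}

The proposition applies to $\tilde\varrho=k\varrho$ with $0<k\le1$ whenever $\nu\ge0$. By \eqref{proj}, it also applies to $\tilde\varrho=\varrho^*$ whenever $\varrho,\hat\varrho\in\Xi$ and $\nu\le2$. In these cases the value-at-risk curves of the two exploration parts cross at most once above the median, whatever the intensities. Beyond a crossing, the robust curve is the lower one.

\begin{theorem}\label{thm:half}
Let $\hat\varrho$ be constant, $\varrho\ne0$ and $\nu=2\varrho'\hat\varrho/|\varrho|^2$. Let all strategies have the same intensity $c$. The following statements hold for every $T>0$.
\begin{itemize}
\item[(a)] If $\nu\le2$, then $N_T^{k\varrho}\cx N_T^\varrho$ for all $k\in[\nu^+/4,1]$.
\item[(b)] If $\nu=2$, in particular if $\varrho=\hat\varrho$, then $N_T^{k\varrho}\cx N_T^\varrho$ if and only if $k\in[\frac12,1]$.
\item[(c)] $N_T^{\varrho/2}\cx N_T^\varrho$ if and only if $\nu\le2$.
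\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1}. By H\"older's inequality, $\ln A_T(y)$ is almost surely strictly convex in $y$. Hence so is $\sqrt{A_T(y)}$, and
\[
f_T(y):=\E\sqrt{A_T(y)}
\]
is strictly convex. By \eqref{mixture}, $\E|N_T^{k\varrho}|=\sqrt{2\kappa/\pi}\,f_T(km)$.

\textit{Step 2}. Suppose that $\hat m>0$. We claim that
\begin{equation}\label{identity}
f_T(\hat m/2)=f_T(\hat m)=\sqrt{\frac\pi2}\;\frac{2\Phi(\hat m\sqrt T)-1}{\hat m}\qquad\text{for all }T>0 .
\end{equation}
We use the following theorem of Yor \cite{Yor}; see also \cite{MY}. Let $\gamma\in\R$, and let $\mathbf e$ be an independent exponential time of rate $\lambda>0$. Then
\[
I(\mathbf e,\gamma)\law\frac{\mathrm{Beta}(1,a)}{2\,\mathrm{Gamma}(b)},\qquad a=\frac{\sqrt{2\lambda+\gamma^2}-\gamma}2,\quad b=a+\gamma ,
\]
with independent numerator and denominator. For $y>0$ we have $A_T(y)\law y^{-2}I(y^2T,\hat m/y)$. Put
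\[
\varsigma=\sqrt{2\lambda+\hat m^2},\qquad a=\frac{\varsigma-\hat m}{2y},\qquad b=\frac{\varsigma+\hat m}{2y}.
\]
Applying the theorem with rate $\lambda/y^2$, we obtain, when $b>\frac12$,
\[
\int_0^\infty\lambda e^{-\lambda T}f_T(y)\,dT=\frac{\Gamma(3/2)}{\sqrt2\,y}\cdot\frac{\Gamma(a+1)\,\Gamma(b-1/2)}{\Gamma(a+3/2)\,\Gamma(b)} .
\]
If $y=\hat m$, then $b=a+1$ and the last fraction is $1/(a+\frac12)=2y/\varsigma$. If $y=\hat m/2$, then $b=a+2$ and it is $1/(a+1)=2y/\varsigma$. In both cases the integral equals $\sqrt{\pi/2}/\varsigma$. The right side of \eqref{identity} equals $\sqrt{\pi/2}\int_0^T(2\pi t)^{-1/2}e^{-\hat m^2t/2}dt$, which has the same transform. Uniqueness of Laplace transforms and continuity in $T$ prove \eqref{identity}.

\textit{Step 3: the case $\nu>0$}. By Steps 1 and 2,
\begin{equation}\label{level}
f_T(y)\le f_T(\hat m)\quad\text{if and only if}\quad y\in[\hat m/2,\hat m].
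\end{equation}
If $\nu\le2$, then $m\ge\hat m$, so $f_T(m)\ge f_T(\hat m)=f_T(\hat m/2)$. Convexity gives $f_T(km)\le f_T(m)$ whenever $\hat m/2\le km\le m$, that is, for $k\in[\nu/4,1]$. Proposition \ref{prop:cross} yields (a). Statement (b) follows from (a) and \eqref{level}.

If $\nu>2$, then $m/2<\hat m/2$, so $f_T(m/2)>f_T(\hat m)$. As $m$ lies strictly between $m/2$ and $\hat m$, we get $f_T(m)<f_T(m/2)$. Thus the ordering in (c) fails.

\textit{Step 4: the case $\nu\le0$}. Let $\phi$ be convex and Lipschitz. Then $\psi(x):=\E\phi(\sqrt\kappa\,xG)$ is convex and nondecreasing on $[0,\infty)$. By Step 1, the function $J(k):=\E\phi(N_T^{k\varrho})=\E\psi(\sqrt{A_T(km)})$ is convex. Jensen's inequality gives
\[
f_T(m)\ge\sqrt T\;\E\exp\Big\{-\frac mT\int_0^T(\beta_t+\hat mt)\,dt\Big\}\ge\sqrt T ,
\]
and hence $J(1)\ge\psi(f_T(m))\ge\psi(\sqrt T)=J(0)$. So $J(k)\le J(1)$ on $[0,1]$. This completes (a), and with it (c).
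\end{proof}

The next corollary gives a precise form to the suggestion in \cite{MZZ} that shrinking an estimate is more likely to help than to hurt.

\begin{corollary}
Suppose that $\varrho$ is estimated from data independent of the trading period. Let $E$ be the event that, given this estimate, $N_T^{k\varrho}\cx N_T^\varrho$ for all $T>0$ and all $k\in[\frac12,1]$. If $\varrho-\hat\varrho$ has a symmetric law, then $\PP(E)\ge\frac12$. If $\varrho\sim\mathcal N(\hat\varrho,I_d/T_e)$ is the sample mean over a period of length $T_e$, then
\[
\PP(E)\ge1-2^{-d/2}e^{T_e|\hat\varrho|^2/16}.
\]
\end{corollary}

\begin{proof}
Put $\epsilon=\varrho-\hat\varrho$. By Theorem \ref{thm:half}, $E=\{|\epsilon|^2+\epsilon'\hat\varrho\ge0\}$, which contains $\{\epsilon'\hat\varrho\ge0\}$. In the Gaussian case, Markov's inequality bounds the probability of the complement by
\[
\E\exp\Big\{-\frac{T_e}2\big(|\epsilon|^2+\epsilon'\hat\varrho\big)\Big\}=2^{-d/2}e^{T_e|\hat\varrho|^2/16}.\qedhere
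\]
\end{proof}

For example, with $20$ assets, ten years of data and an annual Sharpe ratio $|\hat\varrho|\le1$, the probability exceeds $0.998$.

\subsection{Misspecification and robustness for the whole terminal wealth}

As in \cite{MZZ}, we now calibrate the multiplier of each strategy so that the true mean of its terminal wealth is $l$. For $\nu>0$, \eqref{split} gives
\begin{equation}\label{omega}
\omega-x_0=\frac{l-x_0}{1-e^{-\varrho'\hat\varrho T}} .
\end{equation}

\begin{theorem}\label{thm:wealth}
Let $\hat\varrho$ be constant, $0<\nu\le2$ and $k\in(\nu/4,1)$. Let both strategies have intensity $c$ and calibrated multipliers. There is a constant $C_1$, depending only on $m,\hat m$ and $k$, such that
\[
X_T^{k\varrho}\cx X_T^\varrho\qquad\text{whenever}\quad T\ge1\quad\text{and}\quad C_1(l-x_0)^2\le cd\,e^{k^2m^2T}.
\]
In particular, the ordering holds for all large $T$. If instead $\nu=2$, $k>0$ and $k\notin[\frac12,1]$, it fails for all large $T$.
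\end{theorem}

\begin{proof}
Write $N=N_T^\varrho$, and let tildes refer to $k\varrho$. We use the following consequence of Jensen's inequality, valid for $\delta_1,\delta_2>0$ and any joint law of $Z_1,Z_2$:
\begin{equation}\label{sum}
Z_1\cx\delta_1Z\ \text{ and }\ Z_2\cx\delta_2Z\quad\Longrightarrow\quad Z_1+Z_2\cx(\delta_1+\delta_2)Z .
\end{equation}

\textit{Step 1: a uniform margin}. Choose $y_0$ with $\hat m/2<y_0<\min\{km,\hat m\}$. By \eqref{identity} and strict convexity, $f_T(y_0)/f_T(\hat m)<1$. The same holds for $T=\infty$: the function $\sqrt{A_\infty(\cdot)}$ is strictly convex on $(0,\infty)$, and \eqref{identity} has a finite limit. The ratio is continuous on $[1,\infty]$, so it stays bounded away from $1$ there. Since $km$ lies strictly between $y_0$ and $m$, and $f_T(\hat m)\le f_T(m)$, convexity gives $\varepsilon\in(0,1)$ such that $f_T(km)\le(1-\varepsilon)f_T(m)$ for all $T\ge1$. By \eqref{lorenz},
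\begin{equation}\label{margin}
\tilde N\cx(1-\varepsilon)N .
\end{equation}

\textit{Step 2: the remaining part of the wealth}. By \eqref{split},
\[
X_T^\varrho-l=N+R,\qquad R:=\xi_0(D-\E D),\qquad D:=e^{-\varrho'Y_T},
\]
where $\xi_0=(x_0-\omega)e^{-m^2T/2}$. Let $U$ solve \eqref{tanh} with $U_0=0$, so that $\sinh U_T\law mN/\sqrt\kappa$. Since $\varrho'\hat\varrho>0$, we have $U_T\ge-\varrho'\hat\varrho\,T+m\bar W_T\law\ln D$. Also $e^u\le1+2|\sinh u|$ for all $u$. Hence $D$ is stochastically smaller than $1+2m|N|/\sqrt\kappa$.

Let $\iota$ be an independent symmetric sign and $D_1$ an independent copy of $D$. Jensen's inequality and \eqref{sum} give
\[
\pm(D-\E D)\cx D-D_1\law\iota(D-D_1)\cx2\iota D\cx2\iota\Big(1+\frac{2m|N|}{\sqrt\kappa}\Big).
\]
Moreover $\iota|N|\law N$ and $\iota\cx N/\E|N|$. Therefore
\begin{equation}\label{delta}
\pm R\cx\delta N,\qquad\delta:=2|\xi_0|\Big(\frac1{\E|N|}+\frac{2m}{\sqrt\kappa}\Big),
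\end{equation}
and likewise $\pm\tilde R\cx\tilde\delta\tilde N$. Because $f_T$ increases with $T$, \eqref{omega} shows that for $T\ge1$
\[
\delta+\tilde\delta\le C_2\,(l-x_0)\,\kappa^{-1/2}e^{-k^2m^2T/2},
\]
with $C_2$ depending only on $m,\hat m,k$. We choose $C_1$ so that the condition in the theorem implies $\delta+\tilde\delta\le\varepsilon$.

\textit{Step 3: comparison}. Let $\phi$ be convex and Lipschitz. Write
\[
(1-\delta)N=(1-\delta)(N+R)+\delta\cdot\frac{-(1-\delta)R}\delta .
\]
By \eqref{delta}, $\E\phi((1-\delta)N)\le(1-\delta)\,\E\phi(N+R)+\delta\,\E\phi((1-\delta)N)$. Thus $(1-\delta)N\cx N+R$. Together with \eqref{sum} and \eqref{margin}, this gives
\[
\tilde N+\tilde R\cx(1+\tilde\delta)\tilde N\cx(1+\tilde\delta)(1-\varepsilon)N\cx(1-\delta)N\cx N+R .
\]

Finally, let $\nu=2$ and let $k>0$ lie outside $[\frac12,1]$. By strict convexity, $f_\infty(km)>f_\infty(m)$, where the left side may be infinite. Given $Y$, the variable $\tilde N$ is symmetric, so $\E|\tilde N+\tilde R|\ge\E|\tilde N|$. On the other hand, $\E|N+R|\le(1+\delta)\E|N|$ with $\delta\to0$. The test function $|x-l|$ therefore violates the ordering for large $T$.
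\end{proof}

\begin{remark}\label{rem:cost}
Theorems \ref{thm:half} and \ref{thm:wealth} keep $c$ fixed, so the shrunk strategy has less entropy. Section \ref{sec:solution} shows that this is an expensive way to thin the tail.

Fix $p>2$ and $\varrho\ne0$. Allow $\pi^\varrho$ any intensity $c_T$ and any multiplier $\omega\ge x_0$ that is bounded in $T$, and suppose that $\|(l-X_T)^+\|_{L^p(\PP^*)}$ stays bounded. By \eqref{split} and \eqref{mixture}, $c_T^{p/2}\,\E A_T(m)^{p/2}$ is bounded. Restricting the integral $A_T$ to $[0,1]$ and to $[T-1,T]$ gives
\[
\ln c_T\le-(pm^2-2m\hat m)^+T+O(1).
\]
Write $m=k\sqrt\Upsilon$, and note that $\hat m\le\sqrt\Upsilon$ in the scenario $\varrho^*$. The entropy is then
\[
\frac{dT}2\ln(\pi ec_T)+\frac{dm^2T^2}4\le\frac{d\,\Upsilon T^2}4\big[k^2-2(pk^2-2k)^+\big]+O(T).
\]
The bracket is largest at $k=2/p$, where it equals $4/p^2$. For $p=4$, these strategies keep at most $\frac14$ of the leading term, whereas $\pi^{\D}$ keeps $\frac79$.
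\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the long-horizon cost of downside protection in the robust exploratory mean-variance problem. Under the slack condition, any monotone constraint on the law of the shortfall acts through the price $\Pi$, and the premium of least norm remains a worst case up to $O(T\ln T)$. Keeping the full leading term of the value requires a heavy loss tail, while half of it survives even a wealth floor. The result is asymptotic: we have not found an exact optimizer at a finite horizon.

For the Gaussian strategies and a constant true premium, the comparison of the exploration parts is exact at every horizon. Halving the premium benefits every risk-averse investor precisely when the premium was not underestimated. When the premium is correct, every factor in $(\frac12,1)$ also improves the whole terminal wealth at long horizons.

\appendix
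\section{The proof of monotonicity in Proposition \ref{prop:cross}}\label{app}

\begin{lemma}\label{lem:disp}
Let $I(\tau,\gamma)=\int_0^\tau e^{2(\beta_t-\gamma t)}dt$, and let $G$ be independent of $\beta$. Suppose that $0<\tilde\tau\le\tau$ and $\tilde\gamma\ge\gamma$, and write $I=I(\tau,\gamma)$ and $\tilde I=I(\tilde\tau,\tilde\gamma)$. Then the ratios
\[
q_I/q_{\tilde I}\qquad\text{and}\qquad q_{|G|\sqrt I}\big/q_{|G|\sqrt{\tilde I}}
\]
are nondecreasing on $(0,1)$.
\end{lemma}

\begin{proof}
The dispersive order $\tilde Z\disp Z$ means that $q_Z-q_{\tilde Z}$ is nondecreasing. It is unaffected by shifts and is preserved by convergence in law. By a theorem of Lewis and Thompson \cite{LT}, it is also preserved when the same independent variable with a log-concave density is added to both sides; see \cite[Section 3.B]{SS}.

Write $\tilde Z\preceq Z$ if $q_Z-q_{\tilde Z}$ is both nondecreasing and nonnegative. This relation is preserved by three operations:
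\begin{itemize}
\item[(i)] adding the same independent Gaussian variable to both sides;
\item[(ii)] subtracting constants from both sides, with the larger one subtracted from $\tilde Z$;
\item[(iii)] applying a nondecreasing convex function $\psi$ to both sides.
\end{itemize}
For (i), use the theorem just quoted and the fact that convolution preserves stochastic order. Item (ii) is immediate. For (iii), note that $\psi(x+a)-\psi(x)$ is nonnegative and nondecreasing in both $x$ and $a\ge0$.

Fix $h>0$. Let $R_0=0$ and $R_n=h\sum_{i=1}^ne^{2(\beta_{ih}-\gamma ih)}$, and define $\tilde R_n$ in the same way with $\tilde\gamma$. Factoring out the first Brownian increment gives
\[
\ln R_{n+1}\law\ln(h+R_n)+\zeta-2\gamma h ,
\]
where $\zeta\sim\mathcal N(0,4h)$ is independent of $R_n$. The same recursion holds for $\tilde R$ with $\tilde\gamma$.

Fix an integer $j\ge0$. Since $\tilde R_0=0\le R_j$, we have $\ln(h+\tilde R_0)\preceq\ln(h+R_j)$. Suppose that $\ln(h+\tilde R_n)\preceq\ln(h+R_{n+j})$. Then (i) and (ii) give
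\[
\ln\tilde R_{n+1}\preceq\ln R_{n+j+1}.
\]
Applying (iii) with $\psi(x)=\ln(h+e^x)$ continues the induction. Hence $\ln\tilde R_n\preceq\ln R_{n+j}$ for all $n\ge1$.

Take $n=\lfloor\tilde\tau/h\rfloor$ and $n+j=\lfloor\tau/h\rfloor$, and let $h\downarrow0$. The Riemann sums converge almost surely, so $\ln\tilde I\disp\ln I$. This is the first assertion. The density of $\ln|G|$ is proportional to $\exp\{x-e^{2x}/2\}$, which is log-concave. Therefore
\[
\tfrac12\ln\tilde I+\ln|G|\disp\tfrac12\ln I+\ln|G| ,
\]
which is the second assertion.
\end{proof}

\end{document}
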